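# Exact stability rates for programs with normal or Student probabilistic constraints under elliptical perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion and Römisch proved a Hölder estimate with rate 1/2, in the Kolmogorov distance, for solution sets of convex-quadratic programs with a linear probabilistic constraint. We determine how far this rate can be raised when the perturbed distributions are elliptical. The original distribution is a nondegenerate normal or Student distribution of dimension $s\ge2$, and the probability level is at least 1/2. We assume a nonempty bounded solution set, a Slater point and strict complementarity. The best rate is $\max\{1/2,(s-1)/(s+1)\}$ for arbitrary elliptical perturbations, $(s+1)/(s+3)$ for unimodal ones and $(s+3)/(s+5)$ for $r$-concave ones. Among normal scale mixtures, solution sets are Lipschitz continuous at a normal distribution, whereas the best modulus at a Student distribution is $\varepsilon\log(1/\varepsilon)$. The matching lower bounds use perturbations with smooth densities and hold, in the basic linear model, for every positive cost vector outside a single ray.

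**Key words.** probabilistic constraints – elliptical distributions – Hölder stability – Kolmogorov distance – lower bounds

## 1. Introduction

The subject of this paper is the family of chance constrained programs

$$(P_\nu)\qquad \min\{g(x)\mid x\in X,\ F_\nu(Ax)\ge p\}.$$

Here $X\subseteq\mathbb R^n$, $A$ is an $(s,n)$-matrix and $F_\nu$ is the distribution function of a probability measure $\nu$ on $\mathbb R^s$. The solution set is denoted by $\Psi(\nu)$. We regard $\nu$ as an approximation of a fixed measure $\mu$ and make the following standing assumptions:

> (SA) $s\ge2$, $1/2\le p<1$, $g$ is convex-quadratic (possibly linear), $X$ is a polyhedron, and $\mu$ is a nondegenerate multivariate normal or Student distribution.

Measures are compared in the Kolmogorov distance $d_K(\mu,\nu)=\sup_y|F_\mu(y)-F_\nu(y)|$ and solution sets in the Hausdorff distance $d_H$.

Extending [9], Henrion and Römisch [10] gave conditions under which $d_H(\Psi(\mu),\Psi(\nu))=O(d_K(\mu,\nu)^{1/2})$ for arbitrary $\nu$, and showed that 1/2 is the best rate in that generality. Using results of Bonnans and Shapiro [2], they also obtained an upper Lipschitz estimate, with a $\mathcal C^{1,1}$ norm in place of $d_K$. Their simulations [10, Sect. 4] indicate more: for fitted normal distributions, the solution error appears to be Lipschitz in $d_K$ itself. This raises the question of how much of the normal model a better rate requires.

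We keep the symmetry of the normal model and release its radial profile. A measure is *elliptical* if it is the law of $m+L\zeta$, where $m\in\mathbb R^s$, $L$ is an $(s,s)$-matrix and the law of $\zeta$ is invariant under orthogonal maps. If $\zeta$ has a density $q(\|z\|^2)$, then $q$ is called the *generator*. We consider four classes, in each of which $m$, $L$ and the law of $\zeta$ may all vary:

- $\mathcal E_0$: all elliptical measures.
- $\mathcal E_1$: the unimodal ones, that is, those with a nonincreasing generator.
- $\mathcal E_2$: those with a generator for which $z\mapsto q(\|z\|^2)^{-1/s}\in(0,\infty]$ is convex. By [3], this class contains every full-dimensional elliptical measure that is $r$-concave for some $r<0$.
- $\mathcal E_\infty$: the normal scale mixtures, for which $\zeta=\sigma Z$ with $Z$ standard normal and $\sigma\ge0$ independent of $Z$.

All four classes contain $\mu$. For $k=0,1,2$ put

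$$\kappa_k=\max\Big\{\frac12,\ \frac{s+2k-1}{s+2k+1}\Big\},\qquad \vartheta_k(\varepsilon)=\varepsilon^{\kappa_k},$$

and put

$$\vartheta_\infty(\varepsilon)=\begin{cases}\varepsilon&\text{if $\mu$ is normal,}\\ \varepsilon\log(1/\varepsilon)&\text{if $\mu$ is a Student distribution.}\end{cases}$$

Suppose that $(P_\mu)$ has a nonempty bounded solution set and a Slater point, and satisfies strict complementarity. We prove that a perturbation of size $\varepsilon$ within $\mathcal E_k$ then moves the solution set by $O(\vartheta_k(\varepsilon))$, and we construct perturbations attaining each of these orders. Thus the best rate depends on the dimension of the random vector and tends to 1 as the dimension grows. Nevertheless, Lipschitz continuity fails in every dimension $s\ge2$, even for smooth, log-concave, elliptical perturbations of a normal distribution.

Elliptical distributions and normal mixtures are common in work on the convexity of chance constraints, see [7, 18]. For a normal original distribution, the sensitivity of optimal values with respect to $d_K$ is estimated in [8]. We know of no earlier estimate for solutions that exploits ellipticity with a free generator.

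Two classical facts lie behind our argument. Marginals of spherical distributions become smoother as the dimension grows (cf. [6]), and inequalities of Landau–Kolmogorov type survive under one-sided bounds on the highest derivative (cf. [11]). To apply them to joint constraints, we express the gradient of an elliptical distribution function as a bounded linear combination of values of its one-dimensional marginal density.

Sections 2 and 3 contain the upper estimates and Section 4 the lower bounds. The technical proofs and the constructions are in the appendix. Throughout, $C$ denotes positive constants that may depend on the data of $(P_\mu)$, including $s$, but not on the perturbation.

## 2. Hölder Stability

We first record the known estimates in the form needed below.

**Theorem 1.** *(see [10], Th. 1 and Cor. 3) Let $g$ be convex-quadratic, $X$ a polyhedron and $\mu$ an $r$-concave measure, $r<0$. Suppose that*

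1. *$\Psi(\mu)$ is nonempty and bounded;*
2. *$F_\mu(A\hat x)>p$ for some $\hat x\in X$.*

*Then $\Psi$ is upper semicontinuous at $\mu$ with respect to $d_K$ and has nonempty values near $\mu$. If $F_\mu^r$ is also strongly convex on bounded convex sets, then $d_H(\Psi(\mu),\Psi(\nu))\le C\,d_K(\mu,\nu)^{1/2}$ for all $\nu$ near $\mu$.*

Under (SA), the requirements of $r$-concavity and strong convexity hold for arbitrary correlations (Proposition 7). Our first result is proved in the appendix, after Proposition 11.

**Theorem 2.** *Assume (SA), conditions 1 and 2 of Theorem 1, and*

3. *$\Psi(\mu)\cap\operatorname{argmin}\{g(x)\mid x\in X\}=\emptyset$.*

*Then there are $C,\delta>0$ such that, for $k=0,1,2$,*

$$d_H(\Psi(\mu),\Psi(\nu))\le C\,d_K(\mu,\nu)^{\kappa_k}\qquad\forall\nu\in\mathcal E_k,\ d_K(\mu,\nu)<\delta .$$

Condition 3 is the strict complementarity condition of [10]. It cannot be omitted, since without it even normal perturbations may give the rate 1/2 (see the discussion following Theorem 7 in [10]). The restriction $p\ge1/2$ keeps the faces of the optimal orthant away from the centre of the distribution.

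No smoothness of $\nu$ is assumed. A member of $\mathcal E_0$ may be concentrated on finitely many ellipsoidal surfaces and may have an atom at its centre. Even so, the rate exceeds 1/2 as soon as $s\ge4$.

## 3. Lipschitz Stability

All our upper estimates pass through the following variant of [10, Th. 7]. It is two-sided, needs no linear independence condition, and involves only first-order information on the perturbation. The proof adapts the perturbation arguments of Robinson [15, 16]. We write $\operatorname{lip}_U$ for the Lipschitz constant on a set $U$.

**Theorem 3.** *Under the assumptions of Theorem 2, $A(\Psi(\mu))$ is a single point $y^*$, and $F_\mu(y^*)=p$. For each open ball $U$ centred at $y^*$ there are $C,\delta>0$ such that*

$$d_H(\Psi(\mu),\Psi(\nu))\le C\Delta\qquad\text{whenever}\quad\Delta:=d_K(\mu,\nu)+\operatorname{lip}_U(F_\nu-F_\mu)<\delta .$$

*Proof.* Take $r$ from Proposition 7 and put $b_\nu=F_\nu^r-p^r$ and $b=b_\mu$. Let $H(y)$ and $S(y)$ be the optimal value and the solution set of $\min\{g(x)\mid x\in X,\ Ax=y\}$.

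By condition 2, the constraint $b(Ax)\le0$ has a Lagrange multiplier $\lambda^*$, and $\lambda^*>0$ by condition 3. Since $b$ is strictly convex, $Ax$ takes a single value $y^*$ on $\Psi(\mu)$. With $a=\nabla b(y^*)$ we have

$$b(y^*)=0,\qquad -\lambda^*a\in\partial H(y^*),\qquad \Psi(\mu)=S(y^*).$$

We use two facts from parametric quadratic programming. First, $S$ is Hausdorff Lipschitz continuous on its domain [13, Th. 4.2]. Second, $H$ is convex and piecewise linear-quadratic, so that $\partial H(y^*)$ is a polyhedron and, with $\mathbb B$ the unit ball,

$$\partial H(y)\subseteq\partial H(y^*)+C\|y-y^*\|\,\mathbb B\quad\text{for $y$ near $y^*$}\tag{1}$$

(see [15] and [17, Chs. 10–12]).

Let $x\in\Psi(\nu)$, $y=Ax$ and $\rho=\|y-y^*\|$. Then $y$ minimizes $H$ on $\{b_\nu\le0\}$, and $x\in S(y)\subseteq\Psi(\nu)$. As $\Psi(\nu)\neq\emptyset$ for small $\Delta$, it suffices to prove $\rho\le C\Delta$. By Theorem 1, $\rho$ and $|H(y)-H(y^*)|$ tend to zero uniformly as $\Delta\to0$.

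On $U$, the supremum norm and the Lipschitz constant of $b_\nu-b$ are at most $C_1\Delta$ for some $C_1$. Hence the convex function

$$\tilde b(z)=b(z)+b_\nu(y)-b(y)+C_1\Delta\|z-y\|$$

majorizes $b_\nu$ on $U$, with equality at $y$. So $y$ is a local, and therefore global, minimizer of $H$ on $\{\tilde b\le0\}$. For small $\Delta$ we have $\tilde b(A\hat x)\le b(A\hat x)/2<0$. Thus there is $\lambda\ge0$ with $\lambda\tilde b(y)=0$ and

$$H(y)\le H(z)+\lambda\tilde b(z)\qquad\forall z .$$

The choice $z=A\hat x$ gives $\lambda\le C$. By condition 3 there is $x'\in X$ with $g(x')<H(y^*)$, and $z=Ax'$ gives $\lambda\ge C^{-1}$. Consequently $\tilde b(y)=0$, so $|b(y)|\le C_1\Delta$ and

$$|\langle a,y-y^*\rangle|\le C(\Delta+\rho^2).\tag{2}$$

Moreover, $-\lambda(\nabla b(y)+e)\in\partial H(y)$ for some $e$ with $\|e\|\le C_1\Delta$. By (1), the point $-\lambda a$ is within $C(\rho+\Delta)$ of $\partial H(y^*)$. The relation $-\lambda'a\in\partial H(y^*)$ is a solvable system of linear inequalities in $\lambda'$. Hoffman's error bound provides a solution with $|\lambda'-\lambda|\le C(\rho+\Delta)$. Monotonicity of $\partial H$ now yields

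$$\lambda\langle\nabla b(y)-a,y-y^*\rangle\le(\lambda'-\lambda)\langle a,y-y^*\rangle-\lambda\langle e,y-y^*\rangle .$$

By (2) and the strong convexity of $b$ on $U$,

$$\rho^2\le C(\rho+\Delta)(\Delta+\rho^2)+C\Delta\rho .$$

For small $\Delta$ the term $C(\rho+\Delta)\rho^2$ is absorbed on the left, and $\rho\le C\Delta$ follows. □

For normal scale mixtures, $\Delta$ turns out to be comparable to $d_K$, at worst up to a logarithm. This leads to the next theorem, also proved after Proposition 11.

**Theorem 4.** *Under the assumptions of Theorem 2 there are $C,\delta>0$ such that*

$$d_H(\Psi(\mu),\Psi(\nu))\le C\,\vartheta_\infty(\varepsilon)\qquad\forall\varepsilon\in(0,\delta)\ \ \forall\nu\in\mathcal E_\infty,\ d_K(\mu,\nu)\le\varepsilon .$$

*In particular, if $\mu$ is normal, the restriction of $\Psi$ to $\mathcal E_\infty$ is Hausdorff Lipschitz continuous at $\mu$.*

The test problem of [10, Sect. 4] satisfies these assumptions. The Lipschitz behaviour observed there for normal approximations therefore holds on the whole infinite-dimensional class $\mathcal E_\infty$.

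## 4. Sharpness of the Stability Results

The lower bounds require no specially designed program. They occur in the basic linear model

$$\min\{\langle c,y\rangle\mid y\in\mathbb R^s,\ F_\nu(y)\ge p\},\qquad c_1,\dots,c_s>0.\tag{3}$$

Its feasible set is nonempty, closed and bounded below in each coordinate, so $\Psi(\nu)$ is nonempty and compact for every $\nu$. Conditions 1–3 hold at $\mu$, and $\Psi(\mu)=\{y^*\}$. Let $y^\circ$ be the unique point with $F_\mu(y^\circ)=p$ at which all $s$ marginal distribution functions of $\mu$ take the same value.

**Theorem 5.** *Assume (SA) and consider (3) with $c$ not a multiple of $\nabla F_\mu(y^\circ)$. There are $C,\delta>0$ such that, for each $k\in\{0,1,2,\infty\}$ and each $\varepsilon\in(0,\delta)$, some $\nu\in\mathcal E_k$ with a positive $\mathcal C^\infty$ density satisfies*

$$d_K(\mu,\nu)\le\varepsilon\qquad\text{and}\qquad\operatorname{dist}(y^*,\Psi(\nu))\ge C^{-1}\vartheta_k(\varepsilon).$$

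*For $k=2$, the measure $\nu$ can be chosen log-concave if $\mu$ is normal, and $(-1/d)$-concave if $\mu$ is a Student distribution with $d$ degrees of freedom.*

The measures are constructed in Examples 13 and 14. Together with Theorems 2 and 4, this gives

$$\sup\{d_H(\Psi(\mu),\Psi(\nu))\mid\nu\in\mathcal E_k,\ d_K(\mu,\nu)\le\varepsilon\}\asymp\vartheta_k(\varepsilon)\qquad(\varepsilon\to0)$$

for each program covered by Theorem 5. No lower bound is claimed on the excluded ray. Some values of the exact rate are shown below.

| Perturbations | $s=2$ | $s=3$ | $s=4$ | $s=10$ |
|---|---|---|---|---|
| $\mathcal E_0$ | 1/2 | 1/2 | 3/5 | 9/11 |
| $\mathcal E_1$ | 3/5 | 2/3 | 5/7 | 11/13 |
| $\mathcal E_2$ | 5/7 | 3/4 | 7/9 | 13/15 |

The results also bear on approximations that are not elliptical, such as empirical measures. One may fit a member of $\mathcal E_k$ to the approximation before solving the program. If only the size of the error in $d_K$ is known, no other procedure guarantees a better order.

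**Corollary 6.** *Let $k\in\{0,1,2,\infty\}$ and let $\varepsilon>0$ be small.*

1. *Under the assumptions of Theorem 2, let $\nu$ be any probability measure with $d_K(\mu,\nu)\le\varepsilon$. Then every $\tilde\nu\in\mathcal E_k$ with $d_K(\nu,\tilde\nu)\le\varepsilon$ satisfies $d_H(\Psi(\mu),\Psi(\tilde\nu))\le C\vartheta_k(\varepsilon)$.*
2. *Under the assumptions of Theorem 5, let $T$ be any mapping from probability measures to $\mathbb R^s$. Then some $\mu'\in\mathcal E_k$ with $d_K(\mu',\mu)\le\varepsilon$ satisfies $\operatorname{dist}(T(\mu),\Psi(\mu'))\ge C^{-1}\vartheta_k(\varepsilon)$.*

*Proof.* The first statement follows from $d_K(\mu,\tilde\nu)\le2\varepsilon$. For the second, the triangle inequality shows that either $\mu$ or the measure from Theorem 5 can serve as $\mu'$. □

## 5. Appendix

Increasing affine changes of the single coordinates preserve $d_K$, the classes $\mathcal E_k$ and the form of (3). In the statements below we may therefore assume that $\mu$ is the law of $L_0\zeta_0$, where $R_0=L_0L_0^T$ is a regular correlation matrix and $\zeta_0$ is a standard normal or standard Student vector.

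For a spherical vector $\zeta$ with generator $q$, we denote by $G$ the distribution function of its first component and by

$$f(x)=\int_{\mathbb R^{s-1}}q(x^2+\|z\|^2)\,dz$$

the corresponding density. The symbols $q_0,G_0,f_0$ refer to $\zeta_0$. Since $1/2\le F_\mu(y^*)<G_0(y_i^*)$, all coordinates of $y^*$ are positive. Finally, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\Phi_R$ is the centred normal distribution function with covariance matrix $R$.

The normal case of the first proposition rests on the known reduction of Gaussian variances under convex conditioning [4, 12]. We include a proof because strictness is needed.

**Proposition 7.** *Let $r<0$ be arbitrary if $\mu$ is normal, and let $r=-1/d$ if $\mu$ is a Student distribution with $d$ degrees of freedom. Then $\mu$ is $r$-concave, and the Hessian of $F_\mu^r$ is positive definite everywhere.*

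*Proof.* The $r$-concavity follows from the form of the densities [3].

Let $\mu$ be normal and $\xi\sim\mu$. Differentiation under the integral sign gives

$$\nabla^2\log F_\mu(y)=-R_0^{-1}+R_0^{-1}\operatorname{Cov}(\xi\mid\xi\le y)R_0^{-1}.$$

Let $\langle v,R_0v\rangle=1$. Given $\xi\le y$, the variable $\langle v,\xi\rangle$ has the density $\rho=\varphi w/F_\mu(y)$, where $w(t)=\mathbb P(\xi\le y\mid\langle v,\xi\rangle=t)$. The function $w$ is bounded and, by Prékopa's theorem [14], log-concave. It tends to zero in at least one direction, because $R_0v\ne0$.

Let $\bar t$ be the mean of $\rho$. Then $\rho/\varphi(\cdot-\bar t)$ is log-concave and not identically 1. Hence $\rho-\varphi(\cdot-\bar t)$ is positive on an interval and nonpositive outside it. The endpoints $t_1<t_2$ are finite, since the two densities have equal mass and mean. Therefore

$$\int(t-t_1)(t-t_2)\big(\rho(t)-\varphi(t-\bar t)\big)\,dt<0,$$

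which says that $\rho$ has variance less than 1. So $\nabla^2\log F_\mu$ is negative definite, and $\nabla^2F_\mu^r$ is positive definite.

In the Student case, $F_\mu$ is a constant multiple of

$$I_W(y)=\int_0^\infty\sigma^{-d-1}e^{-W(y/\sigma,1/\sigma)}\,d\sigma,\qquad W(z,t)=-\log\Phi_{R_0}(z)+\tfrac d2\,t^2 .$$

For any convex $W$, the integrand raised to the power $-1/(d+1)$ is a perspective of a convex function, hence convex in $(y,\sigma)$. The Borell–Brascamp–Lieb theorem on marginals [3, 4] then shows that $I_W^{-1/d}$ is convex.

Our $W$ has a positive definite Hessian. Fix $y_0$ and a smooth, compactly supported $\chi\ge0$ that equals 1 near $(y_0,1)$. For small $\eta>0$, the function $\tilde W=W-\eta\chi(z,t)\|z-ty_0\|^2$ is still convex. Near $y_0$ we have $I_{\tilde W}(y)\ge I_W(y)+\eta'\|y-y_0\|^2$ for some $\eta'>0$, with equality at $y_0$. Thus, near $y_0$, the function $I_W^{-1/d}$ exceeds the convex function $I_{\tilde W}^{-1/d}$ by at least a positive multiple of $\|y-y_0\|^2$, and the two agree at $y_0$. Its Hessian at $y_0$ is therefore positive definite. □

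The next lemma writes a normal distribution function along a ray as a Laplace transform. In dimension 0 we set $\Phi_R=1$.

**Lemma 8.** *For each regular correlation matrix $R$ of order $l\ge0$ and each $y\in\mathbb R^l$ there is a signed measure $\omega=\omega_{R,y}$ on $[0,\infty)$ with*

$$\Phi_R(ty)=\int e^{-t^2v/2}\,d\omega(v)\qquad(t\ge0)$$

*and the following properties.*

1. *The total variation of $\omega$ is at most a constant $K_l$ depending only on $l$.*
2. *If $l\ge1$ and all $y_i>0$, the restriction of $\omega$ to $[0,\min_iy_i^2)$ is the Dirac measure $\delta_0$.*
3. *On some interval $[V,\infty)$, $\omega$ has a $\mathcal C^1$ density $w$ with $|w(v)|+v|w'(v)|\le Cv^{-3/2}$. The constants $V,C$ are uniform for $(R,y)$ in compact sets.*

*Proof.* We use induction, starting from $\omega=\delta_0$ and $K_0=1$. The classical gradient formula [14, p. 203] reads

$$\partial_i\Phi_R(y)=\varphi(y_i)\,\Phi_{R^i}(y^i),\qquad y^i=\Big(\frac{y_j-R_{ij}y_i}{(1-R_{ij}^2)^{1/2}}\Big)_{j\ne i},$$

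where $R^i$ is the regular matrix of partial correlations given the $i$-th component. Put

$$\omega_i=\omega_{R^i,y^i},\qquad a_i(v)=(y_i^2+v)^{1/2}.\tag{4}$$

The induction hypothesis and an integration along the ray give

$$(\partial_i\Phi_R)(ty)=\int\varphi(ta_i)\,d\omega_i,\qquad\Phi_R(ty)=\Phi_R(0)+\sum_{i:\,y_i\ne0}\int\frac{y_i}{a_i}\Big(\Phi(ta_i)-\frac12\Big)d\omega_i.\tag{5}$$

After a substitution, Craig's formula [5] states that for $a>0$

$$\Phi(ta)-\frac12=\frac12-\int_{a^2}^\infty e^{-t^2v/2}\frac{a\,dv}{2\pi v\sqrt{v-a^2}} .$$

The measure in this integral has mass 1/2. Inserting the formula into (5) produces $\omega$ and proves statement 1 with $K_l=1+lK_{l-1}$. It also shows that $\omega$ is a multiple of $\delta_0$ plus the measure with density

$$w(v)=-\frac1{2\pi v}\sum_iy_i\,J_i(v-y_i^2),\qquad J_i(\tau)=\int_{[0,\tau)}(\tau-v')^{-1/2}\,d\omega_i(v').$$

This density vanishes below $\min_iy_i^2$. Letting $t\to\infty$ gives statement 2.

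For statement 3, fix a large $\tau_0$ and, for $\tau$ near $\tau_0$, split the integral $J_i(\tau)$ at $v'=\tau_0/2$. By statement 1, the first part is $O(\tau^{-1/2})$ and its derivative is $O(\tau^{-3/2})$. The second part equals

$$\int_0^{\tau-\tau_0/2}z^{-1/2}w_i(\tau-z)\,dz,$$

where $w_i$ is the tail density of $\omega_i$. By induction, it is $O(\tau^{-1})$ and its derivative is $O(\tau^{-2})$. The bounds on $w$ follow. They are locally uniform because $(R^i,y^i)$ depends continuously on $(R,y)$. □

The same measures $\omega_i$ serve for all generators.

**Proposition 9.** *Let $\zeta$ have a generator $q$ with bounded $f$. Let $R=LL^T$ be a regular correlation matrix of order $s$, and let $F$ be the distribution function of $L\zeta$. Then, with the notation (4),*

$$F(y)=\Phi_R(0)+\sum_{i:\,y_i\ne0}\int\frac{y_i}{a_i}\Big(G(a_i)-\frac12\Big)d\omega_i,\tag{6}$$

$$\partial_iF(y)=\int f(a_i)\,d\omega_i.\tag{7}$$

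*Here $\partial_iF(y)$ denotes the integral of the density of $L\zeta$ over the face $\{z\le y\mid z_i=y_i\}$, so that $F$ is the indefinite integral of $\partial_iF$ with respect to $y_i$.*

*Proof.* Fix $y$. In (6), write $\Phi_R(0)$ as $\Phi_R(0)\int q(\|z\|^2)\,dz$ and $G(a)-1/2$ as $\int_0^af$. Split each $\omega_i$ into its positive and negative parts and move the negative terms to the other side. Each of the two identities then has the form $\int q\,d\lambda_1=\int q\,d\lambda_2$, with positive measures $\lambda_1,\lambda_2$ on $[0,\infty)$ that do not depend on $q$.

By (5), both sides are finite and equal for $q(v)=(2\pi)^{-s/2}t^se^{-t^2v/2}$ and all $t>0$. The uniqueness theorem for Laplace transforms gives $\lambda_1=\lambda_2$. □

For $a>0$ let $e_a(v)=v^{a-1}/\Gamma(a)$ if $v>0$, and $e_a(v)=0$ otherwise. Then $e_a*e_{a'}=e_{a+a'}$. Polar coordinates give

$$f(\sqrt t)=\pi^{\alpha}\int_0^\infty e_\alpha(v)\,q(t+v)\,dv,\qquad\alpha:=\frac{s-1}2.\tag{8}$$

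This fractional integral is the source of the dependence on $s$. We need the following one-sided interpolation inequality for it.

**Lemma 10.** *Let $k\in\{0,1,2\}$ with $\gamma:=\alpha+k\ge1$. Let $M>0$, let $J\subseteq(0,\infty)$ be an open interval and let $I\subseteq J$ be compact. Consider a locally bounded Borel function $\beta$ on $(0,\infty)$ with $\sup_{t>0}\int_0^\infty e_\alpha(v)|\beta(t+v)|\,dv<\infty$, and put $u(t)=\int_0^\infty e_\alpha(v)\beta(t+v)\,dv$. Suppose that*

1. *$|\int_t^{t'}u|\le\varepsilon\sqrt{t'}$ for $0<t<t'$;*
2. *$\beta^{(k)}\ge-M$ on $J$, or $\beta^{(k)}\le M$ on $J$, in the sense of distributions.*

*Then $|u|\le C\varepsilon^{\gamma/(\gamma+1)}$ on $I$ if $0<\varepsilon<\varepsilon_0$, where $C,\varepsilon_0$ depend only on $\alpha,k,M,I,J$.*

*Proof.* Changing the sign if necessary, assume $\beta^{(k)}\ge-M$. Fix $t\in I$ and let $h=\varepsilon^{1/(\gamma+1)}\le1$ be so small that $[t-3h,t+3h]\subseteq J$. For $\tau>-3$ put

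$$\tilde u(\tau)=h^{-\gamma}u(t+h\tau),\qquad\tilde\beta(\tau)=h^{-k}\beta(t+h\tau).$$

Then

$$\tilde u(\tau)=\int_0^\infty e_\alpha(v)\tilde\beta(\tau+v)\,dv,\qquad\Big|\int_{-1}^\tau\tilde u\,\Big|\le C\sqrt{2+\tau}\quad(\tau\ge-1).\tag{9}$$

On $(-3,3)$ the distribution $\theta=\tilde\beta^{(k)}$ satisfies $\theta\ge-M$, so it is a signed Radon measure there.

Fix a smooth $\chi\ge0$ with support in $[-1,2]$ and $\chi=1$ on $[0,1]$, and fix an integer $l>\gamma$. Define

$$\psi_1=\chi,\qquad\psi_2=(1-\chi)e_\gamma,\qquad w_j=(e_{l-\gamma}*\psi_j)^{(l)}\quad(j=1,2).$$

These functions are smooth and vanish on $(-\infty,-1]$, and $e_\alpha*w_j=\psi_j^{(k)}$.

On $(0,\infty)$, the function $e_{l-\gamma}*e_\gamma=e_l$ is a polynomial of degree $l-1$. Hence, for $\tau>2$, the functions $w_1$ and $-w_2$ are the convolutions of the compactly supported functions $\chi$ and $\chi e_\gamma$ with a multiple of $\tau^{-\gamma-1}$. In particular, $|w_j|+\tau|w_j'|=O(\tau^{-\gamma-1})$ as $\tau\to\infty$. Fubini's theorem, integration by parts and (9) give

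$$\Big|\int\psi_j^{(k)}\tilde\beta\,\Big|=\Big|\int w_j\tilde u\,\Big|\le C\int_{-1}^\infty|w_j'(\tau)|\sqrt{2+\tau}\,d\tau\le C.\tag{10}$$

For $j=1$ this says $|\int\chi\,d\theta|\le C$. The one-sided bound on $\theta$ then implies

$$\int\chi\,d|\theta|\le\int\chi\,d\theta+2M\int\chi\le C.\tag{11}$$

Finally, $e_\alpha=\psi_2^{(k)}+(\chi e_\gamma)^{(k)}$, so that

$$\tilde u(0)=\int\psi_2^{(k)}\tilde\beta+(-1)^k\int\chi e_\gamma\,d\theta .$$

For $k\ge1$, the integration by parts is justified by mollifying $\chi e_\gamma$, which is continuous and has an integrable $k$-th derivative. Since $\gamma\ge1$, the function $e_\gamma$ is bounded on $[-1,2]$. Thus (10) and (11) yield $|\tilde u(0)|\le C$, that is, $|u(t)|\le Ch^\gamma$. □

We can now compare the quantity $\Delta$ of Theorem 3 with the Kolmogorov distance.

**Proposition 11.** *Let $k\in\{0,1,2,\infty\}$ and $(s,k)\ne(2,0)$. Let $U$ be an open ball whose closure lies in $(0,\infty)^s$. For small $\varepsilon>0$,*

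$$\operatorname{lip}_U(F_\nu-F_\mu)\le C\vartheta_k(\varepsilon)\qquad\forall\nu\in\mathcal E_k,\ d_K(\mu,\nu)\le\varepsilon .$$

*Proof.* Let $\nu$ be the law of $m+L\zeta$.

*Step 1: smoothing.* We may assume that $\zeta$ has a bounded generator and that $f$ is bounded. For $k=2$ this is automatic, since $q$ is finite and nonincreasing.

Otherwise, replace $\zeta$ by $\zeta+\tau Z$ with an independent standard normal vector $Z$. This preserves the class (for $k=1$ by Anderson's theorem [1]). Convolution does not increase $d_K$ and $F_\mu$ is uniformly continuous, so the new measure is within $2\varepsilon$ of $\mu$ for small $\tau$. A Lipschitz bound independent of $\tau$ passes to the limit $\tau\to0$ at the continuity points of $F_\nu$, and then to all of $U$ by continuity from above.

*Step 2: centre and shape.* The marginals of $\nu$ are within $\varepsilon$ of those of $\mu$, so no row of $L$ vanishes. Write $LL^T=DRD$ with a correlation matrix $R$ and $D=\operatorname{diag}(D_1,\dots,D_s)$, $D_i>0$. Rescale $\zeta$ so that $D_1=1$. We have

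$$|G((x-m_i)/D_i)-G_0(x)|\le\varepsilon\qquad\forall x\in\mathbb R .$$

Taking $x=m_i$ gives $|m_i|\le C\varepsilon$. The case $i=1$ then gives

$$\|G-G_0\|_\infty\le C\varepsilon,\tag{12}$$

and $x=m_i+D_i$ gives $|D_i-1|\le C\varepsilon$. Since the direction of $\zeta$ is uniformly distributed, Sheppard's formula

$$\nu\{z\mid z_i\le m_i,\ z_j\le m_j\}=\frac14+\frac{\arcsin R_{ij}}{2\pi}$$

holds. Comparison with the same formula for $\mu$ yields $\|R-R_0\|\le C\varepsilon$.

Let $F$ and $F^0$ be the distribution functions of Proposition 9 for $(q,R)$ and $(q_0,R)$. Then $F_\nu(y)=F(D^{-1}(y-m))$. The function $F^0(D^{-1}(y-m))$ is smooth in $(y,m,D,R)$, so its difference from $F_\mu$ has Lipschitz constant at most $C\varepsilon$ on $U$. It remains to bound $\partial_i(F-F^0)$ on a fixed compact box in $(0,\infty)^s$.

*Step 3: reduction to one dimension.* Put $u(t)=(f-f_0)(\sqrt t)$. By (12) and integration by parts,

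$$\Big|\int_t^{t'}u\,\Big|=\Big|\int_{\sqrt t}^{\sqrt{t'}}2x\,(f-f_0)(x)\,dx\Big|\le C\varepsilon\sqrt{t'}.\tag{13}$$

By (7), $\partial_i(F-F^0)(y)=\int u(y_i^2+v)\,d\omega_i(v)$. Take $V$ from Lemma 8. Another integration by parts, using (13), bounds the part of this integral over $[V,\infty)$ by $C\varepsilon\int_V^\infty v^{1/2}v^{-5/2}\,dv$. Hence

$$|\partial_i(F-F^0)(y)|\le K_{s-1}\sup_I|u|+C\varepsilon$$

for a fixed compact interval $I\subseteq(0,\infty)$. We show that $\sup_I|u|\le C\vartheta_k(\varepsilon)$.

*Case 1: $k\le2$.* By (8) and (13), Lemma 10 applies to $\beta=\pi^\alpha(q-q_0)$ once its second condition is checked. It then gives the claim, because $\gamma/(\gamma+1)=\kappa_k$. Choose $J\supseteq I$ with compact closure in $(0,\infty)$. For $k=0$ the condition follows from $q\ge0$, and for $k=1$ from $q'\le0$.

Let $k=2$. Along any sequence with $G\to G_0$, the vectors $\zeta$ converge to $\zeta_0$ in law by the Cramér–Wold theorem. The masses of all spherical shells then converge, and monotonicity forces $q\to q_0$ pointwise on $(0,\infty)$. So on any fixed compact subinterval of $(0,\infty)$, the convex function $Q(x)=q(x^2)^{-1/s}$ is bounded above and away from zero for small $\varepsilon$, uniformly in $\nu$. By convexity, $Q'$ is uniformly bounded on such intervals too. The second derivative of $q(t)=Q(\sqrt t)^{-s}$ on $J$ thus consists of bounded terms and a negative multiple of the nonnegative measure $Q''$. Hence $\beta''\le M$ on $J$, with $M$ independent of $\nu$.

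*Case 2: $k=\infty$ and $\mu$ normal.* Here $f(x)=\mathbb E[\sigma^{-1}\varphi(x/\sigma)]$, with $\sigma>0$ by Step 1. Put $W=(1+\sigma^2)^{-1/2}$ and $W_0=2^{-1/2}$. Then

$$\mathbb EW=\int e^{-x^2/2}\,dG(x),\qquad\mathbb EW^3=\int(1-x^2)e^{-x^2/2}\,dG(x).$$

Both integrands have bounded variation. So (12) gives $|\mathbb EW-W_0|+|\mathbb EW^3-W_0^3|\le C\varepsilon$. The identity

$$(W-W_0)^2(W+2W_0)=W^3-3W_0^2W+2W_0^3$$

now yields $\mathbb E(W-W_0)^2\le C\varepsilon$.

As a function of $W\in(0,1)$, the expression $\sigma^{-1}\varphi(x/\sigma)$ is bounded, and it is smooth near $W_0$, uniformly for $x^2\in I$. It therefore differs from its tangent at $W_0$ by at most $C(W-W_0)^2$. Taking expectations gives $\sup_I|u|\le C\varepsilon$.

*Case 3: $k=\infty$ and $\mu$ a Student distribution.* Both $G$ and $G_0$ have the form $\mathbb E\,\Phi(x/\sigma)$. Integration along rays shows that the entire function $\Phi$ is bounded in the sector $|\arg x|\le\pi/8$. Hence $E(z)=(G-G_0)(e^z)$ extends analytically to the strip $|\operatorname{Im}z|\le\pi/8$, where it is bounded by an absolute constant. By (12) and the three lines theorem,

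$$|E(z)|\le C\varepsilon^{1-8|\operatorname{Im}z|/\pi}.$$

The right-hand side is at most $C\varepsilon$ for $|\operatorname{Im}z|\le1/\log(1/\varepsilon)$. Cauchy's estimate gives

$$x\,|(f-f_0)(x)|=|E'(\log x)|\le C\varepsilon\log(1/\varepsilon)\qquad(x>0).\qquad\square$$

*Proof of Theorems 2 and 4.* If $(s,k)=(2,0)$, then $\kappa_0=1/2$, and the claim follows from Theorem 1 and Proposition 7. In all other cases, combine Theorem 3 with Proposition 11 on a small ball around $y^*\in(0,\infty)^s$. □

We turn to the lower bounds and work under the assumptions of Theorem 5. Since $c$ is a multiple of $\nabla F_\mu(y^*)$, we have $y^*\ne y^\circ$. So the coordinates of $y^*$ are not all equal, and after renumbering

$$0<y_1^*=\min_iy_i^*<y_2^* .$$

The perturbations below act on the face of the orthant nearest to the centre and hardly affect the second face. This tilts the gradient of the distribution function.

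**Lemma 12.** *There are $C,\delta>0$ with the following property. Let $\nu$ be the law of $L_0\zeta$, where $\zeta$ is as in Proposition 9 and the functions $\partial_iF_\nu$ are continuous. Then each solution $y$ of (3) with $\|y-y^*\|<\delta$ satisfies*

$$|(f-f_0)(y_1)|\le C\|y-y^*\|+C\sup_{x\ge y_1^*+\delta}|(f-f_0)(x)| .$$

*Proof.* Put $\partial=c_2\partial_1-c_1\partial_2$. The Fritz John conditions give $\partial F_\nu(y)=0$ and $\partial F_\mu(y^*)=0$. Since $F_\mu$ is smooth,

$$|\partial(F_\nu-F_\mu)(y)|\le C\|y-y^*\|.$$

By (7), with $R=R_0$,

$$\partial(F_\nu-F_\mu)(y)=c_2\int(f-f_0)(a_1)\,d\omega_1-c_1\int(f-f_0)(a_2)\,d\omega_2 .$$

For $j\ne1$ we have $y_j^*-R_{1j}y_1^*\ge(1-R_{1j})y_1^*>0$. By statement 2 of Lemma 8, there is $v_1>0$ such that $\omega_1-\delta_0$ is concentrated on $[v_1,\infty)$ for all $y$ near $y^*$. For small $\delta$, we have $a_1(v)\ge y_1^*+\delta$ for $v\ge v_1$, and $a_2(v)\ge y_1^*+\delta$ for all $v\ge0$. The atom at 0 contributes $c_2(f-f_0)(y_1)$, and statement 1 of Lemma 8 bounds the remaining terms. □

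*Example 13.* Let $k\in\{0,1,2\}$ and $\gamma=\max\{1,\alpha+k\}$, so that $\kappa_k=\gamma/(\gamma+1)$. Fix a smooth $\chi$ with support in $[-1,1]$, with $\chi=1$ on $[-1/2,1/2]$ and with $\int\chi=0$. For small $\eta,h>0$ put

$$u(t)=\eta h^\gamma\chi\big((\sqrt t-y_1^*)/h\big)\qquad(t\ge0).$$

The support of $u$ lies in an interval of length at most $Ch$, and $|u^{(j)}|\le C\eta h^{\gamma-j}$ for each fixed $j$. With $l=\lceil\alpha\rceil$ define

$$\beta(t)=\begin{cases}(-1)^lu^{(l)}(t)&\text{if $s$ is odd,}\\[2pt] (-1)^l\int_0^\infty e_{1/2}(v)\,u^{(l)}(t+v)\,dv&\text{if $s$ is even.}\end{cases}$$

Then $\beta$ is smooth on $[0,\infty)$ and vanishes for $t\ge(y_1^*+h)^2$. Also,

$$\int_0^\infty e_\alpha(v)\beta(t+v)\,dv=(-1)^l\int_0^\infty e_l(v)u^{(l)}(t+v)\,dv=u(t).$$

The integral of $e_{1/2}$ over an interval of length $Ch$ is $O(h^{1/2})$. In both cases, therefore,

$$|\beta^{(j)}|\le C\eta h^{\gamma-\alpha-j}\le C\eta\qquad(0\le j\le k).$$

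Put $q=q_0+\pi^{-\alpha}\beta$. The function $q(\|z\|^2)$ differs from $q_0(\|z\|^2)$ only on a fixed ball, and there by $O(\eta)$ in the $\mathcal C^k$ norm. We can thus fix $\eta>0$, independently of $h$, such that the following hold.

- $q>0$.
- If $k\ge1$, then $q'<0$.
- If $k=2$, the Hessian of $-\log q(\|z\|^2)$ in the normal case, or of $q(\|z\|^2)^{-1/(s+d)}$ in the Student case, is positive definite.

Indeed, $q_0$ has these properties, and they are strict on the compact ball. By (8),

$$(f-f_0)(x)=\eta h^\gamma\chi\big((|x|-y_1^*)/h\big).$$

This function has integral zero, so $q$ is the generator of a random vector $\zeta$. Let $\nu$ be the law of $L_0\zeta$. It belongs to $\mathcal E_k$ and has a positive smooth density. For $k=2$ it is log-concave or $(-1/d)$-concave, respectively, by [3].

We have $\|G-G_0\|_\infty\le Ch^{\gamma+1}$, and (6) carries this bound over to $d_K(\mu,\nu)$. Let $h<\delta$ and $y\in\Psi(\nu)$. Either $\|y-y^*\|\ge h/2$, or Lemma 12 gives $\eta h^\gamma\le C\|y-y^*\|$. Since $\gamma\ge1$, we obtain

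$$d_K(\mu,\nu)\le Ch^{\gamma+1},\qquad\operatorname{dist}(y^*,\Psi(\nu))\ge C^{-1}h^\gamma.\tag{14}$$

*Example 14.* Let $\mu$ be a Student distribution with $d$ degrees of freedom. Then

$$f_0(x)=\int_0^\infty e^{-\lambda x^2}\ell_0(\lambda)\,d\lambda,\qquad\ell_0(\lambda)=\text{const}\cdot\lambda^{(d-1)/2}e^{-d\lambda}.$$

Every probability density of this form with a weight $\ell\ge0$ is the marginal density of a normal scale mixture: let $1/(2\sigma^2)$ have the density $\ell(\lambda)\sqrt{\pi/\lambda}$.

Let $N$ be large and odd, let $T_N$ be the Chebyshev polynomial of degree $N$, and put $w_1=\exp(-(y_1^*)^2)$. Consider the polynomial of Fejér type

$$P(w)=\Big(\frac{T_N(w-w_1)}{N(w-w_1)}\Big)^2=\sum_{j=0}^{2N-2}P_jw^j .$$

Since $|T_N(x)|=|\sin(N\arcsin x)|$ on $[-1,1]$, we have for $w\in[0,1]$

$$0\le P(w)\le\min\{1,\ N^{-2}(w-w_1)^{-2}\},\qquad P(w)\ge4/\pi^2\ \text{ if }|w-w_1|\le1/N.\tag{15}$$

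The absolute values of the coefficients of $T_N$ sum to at most $3^N$, so $|P_j|\le36^N$.

Let $\ell_1$ equal $P_j$ on $[j+1,j+2)$ for $0\le j\le2N-2$, and zero elsewhere. Its support lies in $[1,2N]$. Hence $|\ell_1|\le e^{BN}\ell_0$ for some $B>0$ independent of $N$. Put

$$f_1(x)=\int_0^\infty e^{-\lambda x^2}\ell_1(\lambda)\,d\lambda=P(e^{-x^2})\int_1^2e^{-\lambda x^2}\,d\lambda\ \ge0 .$$

From (15) we obtain

$$f_1(x)\ge C^{-1}\ \text{ if }|x-y_1^*|\le\frac1N,\qquad f_1(x)\le\frac C{N^2}\ \text{ if }x\ge y_1^*+\delta,\qquad\tau:=\int_{\mathbb R}f_1\le\frac CN .$$

With $\eta=e^{-BN}$, the weight $\ell=(\ell_0+\eta\ell_1)/(1+\eta\tau)$ is nonnegative. It defines a normal scale mixture $\zeta$ with

$$f-f_0=\frac{\eta\,(f_1-\tau f_0)}{1+\eta\tau}.$$

Let $\nu\in\mathcal E_\infty$ be the law of $L_0\zeta$. It is a multiple of $\mu$ plus a signed mixture of normal distributions with scales in a compact subset of $(0,\infty)$. Its density is therefore smooth, and it is positive because $\nu$ is a normal mixture.

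We have $\|G-G_0\|_\infty\le\eta\tau$, and (6) applies again. For $y\in\Psi(\nu)$, either $\|y-y^*\|\ge1/N$, or Lemma 12 gives $C^{-1}\eta\le C\|y-y^*\|+C\eta/N$. For large $N$, therefore,

$$d_K(\mu,\nu)\le Ce^{-BN}/N,\qquad\operatorname{dist}(y^*,\Psi(\nu))\ge C^{-1}e^{-BN}.\tag{16}$$

*Proof of Theorem 5.* For $k\le2$, choose $h$ so that the first bound in (14) equals $\varepsilon$.

For $k=\infty$ and normal $\mu$, translate $\mu$ by a vector of length $\varepsilon/C$. The solution of (3) moves by the same vector.

For $k=\infty$ and a Student distribution $\mu$, take the least odd $N$ for which the first bound in (16) is at most $\varepsilon$. Then $N\ge C^{-1}\log(1/\varepsilon)$, and minimality gives $e^{-BN}\ge C^{-1}N\varepsilon$. The second bound in (16) is thus at least $C^{-1}\varepsilon\log(1/\varepsilon)$. □
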